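# Two Blocks Suffice for Out-of-Memory Stochastic Dual Coordinate Ascent

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With random access to $n$ examples, Stochastic Dual Coordinate Ascent (SDCA) solves a problem of condition number $\kappa$ in $O((n+\kappa)\log(1/\epsilon))$ updates. For data on disk, Tran et al. replace random access by reading fixed blocks in random order and shuffling each block in memory. They asked how this affects convergence. We show that the answer depends sharply on the size of the shuffle buffer. A buffer of one block can multiply $\kappa$ by the block size, even if the file was perfectly shuffled when it was written. On such a file, a buffer of two blocks removes the slowdown. For least squares, unmodified SDCA then needs $O((n+\kappa)\log n\,\log(1/\epsilon))$ updates, for every dataset, dimension and block size. For other smooth losses, the bound holds with one more logarithm and a curvature ratio, which equals one near the optimum for every twice continuously differentiable loss. We also prove that the initial shuffle is necessary, and that the factor $\log n$ is optimal up to $\log\log n$.

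## 1. INTRODUCTION

Linear models for text and click prediction are often trained on datasets that do not fit in memory. Such data are stored in compressed blocks of many examples, and fetching one example costs about as much as fetching its block. The fast convergence guarantee of SDCA [13], however, assumes that every update draws a fresh example from the whole dataset.

Tran, Hosseini, Xiao, Finley and Bilenko [16] addressed this mismatch with a two-level shuffle. Blocks are visited in random order, and so are the examples within each block. In their experiments this was much better than a fixed order, though it lagged behind a full shuffle. They left two questions open: what this imperfect randomness costs, and whether another design achieves the convergence of random access at high throughput. Later analyses of coordinate methods on fixed blocks give rates that degrade with a spectral norm of the data [4, 18]. The proposed remedy has been to give up locality and draw new blocks [9, 18].

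This paper shows that locality can be kept. Our main result concerns a small change to the iterator of [16], which loads two blocks at a time and shuffles their union. The file is shuffled once and never rewritten. Each pass still reads every block once and updates every example once. We prove that for least squares this attains the random-access rate up to one logarithm. For other smooth losses, the rate involves a curvature ratio and a second logarithm. The blocks may be much smaller than the dimension, and the buffer may hold an arbitrarily small fraction of the data.

Our second contribution is a tight analysis of the original one-block scheme. It replaces $\kappa$ by $\sigma\kappa$, where $\sigma$ is the block size times the top eigenvalue of the second moment matrix of the features. For least squares, this slowdown occurs on every dataset without high-leverage examples. A bias feature is enough to make $\sigma$ proportional to the block size.

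Table 1 summarizes the results. All proofs are in the appendix.

| File | Buffer | Upper bound | Lower bound |
|---|---|---|---|
| arbitrary order | up to half the data | $O(n\log n+B\kappa)$ | $\Omega(B\kappa)$ |
| shuffled once | one block | $O((n+\kappa)\log n+\sigma\kappa)$ | $\Omega(\sigma\kappa)$ |
| shuffled once | two blocks | $O((n+\kappa)\log n)$ | $\Omega(\kappa\log n/\log\log n)$ |

Table 1: Updates per constant-factor reduction of the error, for least squares with blocks of size $B$. The lower bounds in the first and last rows are worst-case bounds.

## 2. PRELIMINARIES

Let $x_1,\dots,x_n\in\mathbb R^d$ satisfy $\|x_i\|\le1$, and let $X$ be the matrix with rows $x_i^T$. Let the losses $\phi_i:\mathbb R\to\mathbb R$ be convex and $(1/\gamma)$-smooth. The primal and dual objectives are

$$P(w)=\frac1n\sum_i\phi_i(x_i^Tw)+\frac\lambda2\|w\|^2,\qquad D(\alpha)=-\frac1n\sum_i\phi_i^*(-\alpha_i)-\frac\lambda2\|w(\alpha)\|^2,$$

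where $w(\alpha)=\frac1{\lambda n}\sum_i\alpha_ix_i$. The condition number is $\kappa=1/(\lambda\gamma)$. The optimal solutions satisfy $w^\star=w(\alpha^\star)$ and $\alpha_i^\star=-\phi_i'(x_i^Tw^\star)$.

We measure error by $\varepsilon(\alpha)=D(\alpha^\star)-D(\alpha)$. Identity (3) in the appendix gives

$$\tfrac\lambda2\|w(\alpha)-w^\star\|^2\le\varepsilon(\alpha).\tag{1}$$

Since $P$ is $(\lambda+1/\gamma)$-smooth, the duality gap lies between $\varepsilon(\alpha)$ and $(2+\kappa)\varepsilon(\alpha)$.

The examples are stored in $m\ge2$ blocks of size $B=n/m$. The letter $C$ denotes absolute constants.

### 2.1 Curvature of the Losses

By the squared loss we mean $\phi_i(t)=(t-y_i)^2/(2\gamma)$. Put $\omega=1$ for the squared loss and $\omega=\log_2(n+1)$ otherwise.

**Definition 1.** Let $Q\ge1$ and $r\in(0,\infty]$. The problem is *$Q$-regular at radius $r$* if there are numbers $0\le c_i^-\le c_i^+\le1/\gamma$, with $c_i^+>0$, such that $c_i^-\le\phi_i''\le c_i^+$ almost everywhere on $I_i=\{t:|t-x_i^Tw^\star|\le r\}$, and

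$$\sum_ic_i^+x_ix_i^T\preceq Q\Big(\sum_ic_i^-x_ix_i^T+\frac m\gamma I\Big).\tag{2}$$

The condition compares two bounds on the Hessian of the total loss, so individual losses may be flat. The main cases are as follows.

- The squared loss has $Q=1$ and $r=\infty$.
- Suppose each $\phi_i$ is twice continuously differentiable near $x_i^Tw^\star$. Then $Q=1$ for some $r>0$, since we can make $c_i^+-c_i^-\le1/(\gamma B)$. This covers the squared hinge, smoothed hinge and Huber losses, unless an optimal prediction lies exactly on a breakpoint.
- The logistic loss has $|\phi_i'''|\le\phi_i''$, so $Q=e^{2r}$ is valid for every finite $r$.
- For the logistic loss, suppose $|x_i^Tw^\star|\le M$ for all $i$. Continuing the loss outside $[-M,M]$ with second derivative $1/4$ leaves $w^\star$ unchanged and gives $Q=\cosh^2(M/2)$ at $r=\infty$.

### 2.2 Characterizing Block Layouts

A *layout* is a partition of $\{1,\dots,n\}$ into blocks $\mathcal B_1,\dots,\mathcal B_m$ of size $B$. A *random layout* is drawn uniformly, once, before training. Define

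$$\sigma=\frac{\|X^TX\|}m,\qquad \hat\sigma=\max\Big\{1,\ \max_a\Big\|\sum_{i\in\mathcal B_a}x_ix_i^T\Big\|\Big\}.$$

Both are at most $B$. If every example has a bias feature of value $\theta$, then $\sigma\ge\theta^2B$. For a random layout, Lemma 10 gives $\hat\sigma=O(\sigma+\log(2n/\delta))$ with probability at least $1-\delta$.

## 3. INTERLEAVING TWO BLOCKS

Algorithm 1 is sequential SDCA with a buffer of $q$ blocks, where $q$ divides $m$. The vectors $\alpha$ and $w$ are kept in memory. The case $q=1$ is the access pattern of [16].

**Algorithm 1:** One pass of block-shuffled SDCA

1. Draw a uniformly random order of the blocks and split it into $m/q$ consecutive groups of $q$ blocks.
2. For each group, load the union $S$ of its blocks.
3. Visit the examples $i\in S$ in uniformly random order. At each visit, maximize $D$ over $\alpha_i$ and update $w=w(\alpha)$.

Passes use independent randomness and the same layout. We write $\alpha^{(k)}$ for the iterate after $k$ passes and assume $\varepsilon(\alpha^{(0)})<\infty$. Expectations are over the passes, with the layout fixed.

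**Theorem 2.** *Suppose the problem is $Q$-regular at radius $r$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, a random layout has the following property. For every $q\ge2$, every start with $\varepsilon(\alpha^{(0)})\le\lambda r^2/2$, and every $k\ge1$,*

$$\mathbb E\,\varepsilon(\alpha^{(k)})\le\Big(1-\frac1R\Big)^{k-1}\varepsilon(\alpha^{(0)}),\qquad R=CQ\,\omega\Big(1+\frac\kappa n\Big)\log\frac{2n}\delta .$$

For least squares there is no restriction on the start. Taking $\delta=1/n$, relative error $\epsilon$ is reached in expectation after

$$O\Big(\frac{n+\kappa}B\,\log n\,\log\frac1\epsilon\Big)$$

block reads. Up to the factor $\log n$, one block read is worth $B$ independent random accesses.

To see why the second block matters, suppose all feature vectors are equal. Let the dual variables be too large in half of the blocks and too small in the others, with the errors cancelling in $w$. With one block in the buffer, a few updates move $w$ to a value at which the whole block looks optimal. The remaining updates achieve almost nothing. Two blocks with opposite errors cannot both look optimal at the same $w$, so they keep correcting each other.

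The proof extends this to arbitrary data. After one shuffle, any block can reproduce the contribution of any other block to $w$, up to a controlled residual. This holds for all dual errors at once, including errors that have become correlated with the layout during training.

The next theorem needs no assumption on the layout or the curvature.

**Theorem 3.** *For all convex $(1/\gamma)$-smooth losses, every layout, every $q\ge1$ and every start,*

$$\mathbb E\,\varepsilon(\alpha^{(k)})\le\Big(1-\frac1{R'}\Big)^k\varepsilon(\alpha^{(0)}),\qquad R'=C\omega\Big(\log n+\frac{\hat\sigma\kappa}n\Big).$$

It covers the passes made before the iterates enter the region of Theorem 2. For the unmodified logistic loss, Theorem 2 takes over with $Q=e^2$ as soon as $\varepsilon(\alpha)\le\lambda/2$. More generally, the asymptotic rate involves no curvature ratio.

**Corollary 4.** *Suppose each $\phi_i$ is twice continuously differentiable near $x_i^Tw^\star$, and $q\ge2$. With probability at least $1-\delta$ over a random layout, from every start, almost surely*

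$$\limsup_{k\to\infty}\ \varepsilon(\alpha^{(k)})^{1/k}\le1-\frac1{C\omega(1+\kappa/n)\log(2n/\delta)} .$$

Theorem 2 also applies to linear systems. Let $A$ be positive definite with unit diagonal and smallest eigenvalue $\mu$. Write $A-\mu I=XX^T$ and choose $\lambda\gamma n=\mu$. Then SDCA for the squared loss is the Gauss–Seidel method for $A$. Interleaving pairs of blocks from one fixed random partition halves its expected error in $O(\mu^{-1}\log n)$ sweeps. Independent coordinate sampling gives $O(\mu^{-1})$ [5].

## 4. LOWER BOUNDS

All lower bounds use the squared loss and the standard start $\alpha^{(0)}=0$.

**Definition 5.** Fix $X,\lambda,\gamma$, the layout and $q$. Algorithm 1 is *$\eta$-slow* if, for every label vector $y$ outside a hyperplane, there is $c(y)>0$ such that

$$\mathbb E\,\varepsilon(\alpha^{(k)})\ge c(y)\,(1-\eta)_+^{2k}\,\varepsilon(0)\qquad\text{for all }k\ge1,$$

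and one can take $c(y)=1$ for some $y\ne0$.

When $\eta\le1/2$, an $\eta$-slow method needs $\Omega((n/\eta)\log(1/\epsilon))$ updates as $\epsilon\to0$.

**Theorem 6.**

*(a) One block. Let $q=1$ and let $m$ be even. Let $X\ne0$ be any matrix whose ridge leverage scores $x_i^T(X^TX+\lambda\gamma nI)^{-1}x_i$ are at most $1/4$. This always holds when $\kappa\le n/3$. With probability at least $1-64/(m\sigma)$ over a random layout, Algorithm 1 is $\eta$-slow with $\eta=280\,n/(\sigma\kappa)$.*

*(b) No initial shuffle. For all $m$ and $B$ there are features and a layout such that, for every $q\le m/2$, Algorithm 1 is $\eta$-slow with $\eta=140\,n/(B\kappa)$.*

*(c) The logarithm. Let $m\ge4$ be even, $n=(2m)^{4m}$ and $q=2$. There are features such that, with probability at least $1-1/n$ over a random layout, Algorithm 1 is $\eta$-slow with $\eta=6n/(m\kappa)$. Here $m\ge\log n/(4\log\log n)$.*

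Part (a) matches Theorem 3 up to a constant whenever $\sigma\ge(1+n/\kappa)\log n$. For example, take $\kappa=n/3$, $B=\sqrt n$ and a bias feature of constant size. One block needs order $\sqrt n$ passes to halve the error, while two blocks need $O(\log n)$.

## 5. RELATED WORK

Yu et al. [20] proposed dual block minimization for data that do not fit in memory. Ioannou et al. [4] analyze coordinate descent with random buckets and random coordinates within a bucket. This is the closest analysis of the access pattern of [16]. It samples with replacement, and its rate involves the operator norm of the data. Spectral quantities like $\sigma$ also govern mini-batch SDCA [15] and block Kaczmarz [11].

Tu et al. [18] showed, for matrices that are a multiple of the identity plus a multiple of $\mathbf 1\mathbf 1^T$, that block Gauss–Seidel on any fixed partition is much slower than on fresh random blocks. That example and its argument through the expected iterate are the precursors of Theorem 6(a). Repartitioning at every iteration is analyzed in [9], and [1] reuses a stored collection of random blocks. Theorem 2 uses a single partition and no block solves.

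Multi-block buffers were analyzed for stochastic gradient descent in CorgiPile [19] and Corgi² [7]; see also [12]. Those analyses control the variance of block gradients and give sublinear rates. To our knowledge, no earlier result recovers the linear rate of random-access SDCA with a constant number of fixed blocks in the buffer.

Li and Sun [6] recently proved that fully reshuffled coordinate descent matches independent sampling on smooth strongly convex functions. For least squares with $q=m$, their bound is sharper than ours by a logarithm. Lemma 8(ii) is an analogue of their Moreau envelope inequality. It has a different proof and allows the nonsmooth separable terms of the SDCA dual.

Our proof also draws on several known ideas. These are stable decompositions from the theory of Schwarz methods [2], pair updates under linear constraints [10], the similarity of randomly split data [14], and stability under exchanging one example [3].

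## 6. CONCLUSIONS AND FUTURE WORK

For least squares, one initial shuffle and a two-block buffer give SDCA its in-memory rate up to a logarithm. Dropping either can cost a factor of the block size. For other twice continuously differentiable losses, the positive result holds asymptotically up to two logarithms, and from a given start up to the further factor $Q$.

We have not determined whether $Q$ can be removed from the global bound for all smooth losses. Our analysis is single-threaded, and we have not optimized its constants. Combining it with asynchronous updates and measuring the benefit in an implementation are natural next steps.

## 7. REFERENCES

[1] M. Dereziński, D. Needell, E. Rebrova, and J. Yang. Randomized Kaczmarz methods with beyond-Krylov convergence. arXiv:2501.11673, 2025.

[2] M. Griebel and P. Oswald. Greedy and randomized versions of the multiplicative Schwarz method. *Linear Algebra Appl.*, 437, 2012.

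[3] M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. In *ICML*, 2016.

[4] N. Ioannou, C. Mendler-Dünner, and T. Parnell. SySCD: A system-aware parallel coordinate descent algorithm. In *NeurIPS*, 2019.

[5] D. Leventhal and A. S. Lewis. Randomized methods for linear constraints: Convergence rates and conditioning. *Math. Oper. Res.*, 35, 2010.

[6] X. Li and R. Sun. Tight complexity of randomly permuted coordinate descent. arXiv:2612.09654, 2026.

[7] E. Livne, G. Kaplun, E. Malach, and S. Shalev-Shwartz. Corgi²: A hybrid offline-online approach to storage-aware data shuffling for SGD. arXiv:2309.01640, 2023.

[8] L. Lovász. On the Shannon capacity of a graph. *IEEE Trans. Inform. Theory*, 25, 1979.

[9] C. Mendler-Dünner and A. Lucchi. Randomized block-diagonal preconditioning for parallel learning. In *ICML*, 2020.

[10] I. Necoara, Y. Nesterov, and F. Glineur. Random block coordinate descent methods for linearly constrained optimization over networks. *J. Optim. Theory Appl.*, 173, 2017.

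[11] D. Needell and J. A. Tropp. Paved with good intentions: Analysis of a randomized block Kaczmarz method. *Linear Algebra Appl.*, 441, 2014.

[12] L. M. Nguyen, D. T. Phan, and J. Kalagnanam. Learning to shuffle: Block reshuffling and reversal schemes for stochastic optimization. arXiv:2604.00260, 2026.

[13] S. Shalev-Shwartz and T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. *JMLR*, 14, 2013.

[14] O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. In *ICML*, 2014.

[15] M. Takáč, A. Bijral, P. Richtárik, and N. Srebro. Mini-batch primal and dual methods for SVMs. In *ICML*, 2013.

[16] K. Tran, S. Hosseini, L. Xiao, T. Finley, and M. Bilenko. Scaling up stochastic dual coordinate ascent. In *KDD*, 2015.

[17] J. A. Tropp. Improved analysis of the subsampled randomized Hadamard transform. *Adv. Adapt. Data Anal.*, 3, 2011.

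[18] S. Tu, S. Venkataraman, A. C. Wilson, A. Gittens, M. I. Jordan, and B. Recht. Breaking locality accelerates block Gauss-Seidel. In *ICML*, 2017.

[19] L. Xu et al. Stochastic gradient descent without full data shuffle. arXiv:2206.05830, 2022.

[20] H.-F. Yu, C.-J. Hsieh, K.-W. Chang, and C.-J. Lin. Large linear classification when data cannot fit in memory. *ACM TKDD*, 2012.

## 8. APPENDIX

### 8.1 Normalization

We first assume that the bounds $c_i^-\le\phi_i''\le c_i^+$ hold on all of $\mathbb R$. The choice $c_i^-=0$, $c_i^+=1/\gamma$ is always valid. Put

$$\beta=\frac\kappa n,\qquad L=\log_2(n+1),\qquad\rho_i=\frac{c_i^-}{c_i^+},\qquad e_i=\frac{\alpha_i-\alpha_i^\star}{\sqrt{c_i^+}},\qquad u_i=\sqrt{\frac{c_i^+}{\lambda n}}\,x_i .$$

Then $\|u_i\|^2\le\beta$ and $z:=\sum_ie_iu_i=\sqrt{\lambda n}\,(w-w^\star)$. Expanding $\|w\|^2$ around $w^\star$ gives

$$F(e):=n\,\varepsilon(\alpha)=\sum_ih_i(e_i)+\tfrac12\|z\|^2,\tag{3}$$

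where

$$h_i(t)=\phi_i^*\big(-\alpha_i^\star-\sqrt{c_i^+}\,t\big)-\phi_i^*(-\alpha_i^\star)+\sqrt{c_i^+}\,t\,x_i^Tw^\star .$$

By conjugacy, $h_i$ is closed and $1$-strongly convex, with minimum $h_i(0)=0$. If $\rho_i>0$, it is also finite and $(1/\rho_i)$-smooth. In particular, $\|e\|^2+\|z\|^2\le2F(e)$. For the squared loss, $h_i(t)=t^2/2$.

Fix the vector $e$ at the start of a pass. Coordinate $i$ still equals $e_i$ when it is visited. For an arbitrary $z\in\mathbb R^d$, define

$$\ell_i(z)=\max_\xi\Big\{h_i(e_i)-h_i(e_i+\xi)-\xi\langle u_i,z\rangle-\tfrac12\xi^2\|u_i\|^2\Big\},\tag{4}$$

and let $\xi_i(z)$ be the maximizer. The update moves $z$ to $z+\xi_i(z)u_i$ and decreases $F$ by $\ell_i(z)\ge0$. We call this decrease its *gain*. The function $\ell_i$ is convex and differentiable, with gradient $-\xi_i(z)u_i$.

Write $\xi=\xi_i(z)$. The expression in (4) is $\|u_i\|^2$-strongly concave and vanishes at $0$, so $\xi^2\|u_i\|^2\le2\ell_i(z)$. Using this $\xi$ in the definition of $\ell_i(z')$ gives $\xi\langle u_i,z-z'\rangle\le\ell_i(z')-\ell_i(z)$. Hence, for all $z$ and $z'$,

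$$\|z+\xi_i(z)u_i-z'\|^2\le\|z-z'\|^2+2\ell_i(z').\tag{5}$$

### 8.2 Gains in Random Order

We use the next lemma twice: for the examples in a buffer, and for the buffers in a pass.

Let $(J_1,\dots,J_N)$, with $N\le n$, be a uniformly random ordered partition of a set of size $qN$ into $q$-element sets. Let $(\mathcal F_t)$ be a filtration on a finite probability space, with $\mathcal F_0$ trivial. Assume that, given $\mathcal F_t$, the sets $J_{t+1},\dots,J_N$ form a uniform ordered partition of the remaining elements. Let $J_t$, a state $z_t\in\mathbb R^d$ and a gain $g_t\ge0$ be $\mathcal F_t$-measurable. Put $G=\mathbb E\sum_tg_t$.

**Lemma 7.** *Suppose there are functions $f_J$ and a number $K>0$ such that, for $0\le s<t\le N$,*

$$\mathbb E[g_t\mid\mathcal F_{t-1},J_t]=f_{J_t}(z_{t-1}),$$

$$\mathbb E\|z_t-z_s\|^2\le\mathbb E\|z_{t-1}-z_s\|^2+K\,\mathbb E\big[f_{J_t}(z_s)+g_t\big].$$

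*(a) Then $\max_t\mathbb E\|z_t-z_0\|^2\le4KLG$.*

*(b) Suppose $\max_t\mathbb E\|z_t-z_0\|^2\le\Gamma G$, and $f_J(z)\ge\mu_J-\langle v_J,z-z_0\rangle$ for all $J$ and $z$. Then, for a uniformly random $q$-element set $J$,*

$$3G\ge N\,\mathbb E\mu_J-32KN\,\mathbb E\|v_J\|^2-\tfrac\Gamma2\|N\,\mathbb Ev_J\|^2 .$$

*Proof.* (a) Put $\pi_t=\mathbb Eg_{t+1}$ for $0\le t<N$. Given $\mathcal F_s$, all later sets have the same distribution, so $\mathbb Ef_{J_t}(z_s)=\pi_s$ for $t>s$. Therefore

$$\mathbb E\|z_t-z_s\|^2\le K\Big((t-s)\pi_s+\sum_{s\le k<t}\pi_k\Big).$$

Let $\nu=\lfloor\log_2(N+1)\rfloor\le L$. For $0\le j<\nu$, let $t_j$ minimize $\pi_t$ over the window $T_j=\{2^j-1,\dots,2^{j+1}-2\}$. Set $t_\nu=N$. Then $t_0=0$, $t_{j+1}\le2^{j+2}-2$, and $2^j\pi_{t_j}\le\sum_{k\in T_j}\pi_k$. For $t_j\le t\le t_{j+1}$ we obtain

$$\mathbb E\|z_t-z_{t_j}\|^2\le d_j^2:=K\Big(3\sum_{k\in T_j}\pi_k+\sum_{t_j\le k<t_{j+1}}\pi_k\Big),\qquad\sum_jd_j^2\le4KG.\tag{6}$$

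The triangle inequality in $L^2$ and Cauchy–Schwarz prove (a).

(b) The sequence $V_t=\mathbb E[v_{J_{t+1}}\mid\mathcal F_t]$, $0\le t<N$, is a martingale. Put $\bar v^2=\mathbb E\|v_J\|^2$.

The Kneser graph joins disjoint $q$-subsets of an $M$-element set, where $M\ge2q$. Its eigenvalues are $(-1)^j\binom{M-q-j}{q-j}$ for $0\le j\le q$, with $j=0$ corresponding to the constants [8]. Averaging over neighbors therefore has norm at most $q/(M-q)$ on functions of mean zero.

Given $\mathcal F_{t-1}$, there are $M=q(N-t+1)$ remaining elements. The vector $V_{t-1}$ is the mean of $v$ over their $q$-subsets, and $V_t$ is its average over the neighbors of $J_t$. Thus $\mathbb E\|V_t-V_{t-1}\|^2\le\bar v^2/(N-t)^2$, and

$$\mathbb E\|V_t-V_0\|^2\le4t\bar v^2/N^2\qquad(t\le N/2).$$

Fix $t\le N/2$ and put $s_j=\min(t_j,t)$. By the martingale property and (6),

$$\begin{aligned}\mathbb E\langle V_t-V_0,z_t-z_0\rangle&=\sum_{j:\,t_j<t}\mathbb E\langle V_{s_{j+1}}-V_0,\ z_{s_{j+1}}-z_{s_j}\rangle\\&\le\frac{2\bar v}N\sum_{j:\,t_j<t}\sqrt{s_{j+1}}\;d_j\ \le\ 8\bar v\sqrt{KG/N}.\end{aligned}$$

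In the last step, $t_j<t$ implies $2^j\le t$, so the numbers $s_{j+1}\le2^{j+2}$ sum to at most $8t\le4N$.

The affine lower bound on $f_J$ now gives

$$\pi_t\ge\mathbb E\mu_J-8\bar v\sqrt{KG/N}-\|V_0\|\sqrt{\Gamma G}.$$

Some $t\in\{0,\dots,\lfloor N/2\rfloor\}$ has $\pi_t\le2G/N$. For that $t$, multiply by $N$ and use

$$8\bar v\sqrt{KNG}\le\tfrac G2+32KN\bar v^2,\qquad\|NV_0\|\sqrt{\Gamma G}\le\tfrac G2+\tfrac\Gamma2\|NV_0\|^2.\qquad\blacksquare$$

### 8.3 One Buffer

Start from an arbitrary $z\in\mathbb R^d$ and apply the updates (4) for $i\in S$ in uniformly random order. Let $z^+$ be the final state and $p_S(z)$ the expected total gain.

**Lemma 8.** *For all $z,z'\in\mathbb R^d$ and $\xi\in\mathbb R^S$, with $v=\sum_{i\in S}\xi_iu_i$:*

*(i) $\mathbb E\|z^+-z\|^2\le70\,\omega\,p_S(z)$.*

*(ii) $3p_S(z)\ge\sum_{i\in S}\big[h_i(e_i)-h_i(e_i+\xi_i)\big]-\langle v,z\rangle-65\sum_{i\in S}\xi_i^2\|u_i\|^2-35\,\omega\|v\|^2$.*

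*(iii) $\mathbb E\|z^+-z'\|^2\le\|z-z'\|^2+780\,\omega\big(p_S(z')+p_S(z)\big)$.*

*Proof.* Let $i_1,\dots,i_N$ be the order and $z_0=z,z_1,\dots,z_N$ the states. By (5), Lemma 7 applies to singletons, with $f_i=\ell_i$, $K=2$ and $G=p_S(z)$.

(i) We show that $\mathbb E\|z_t-z_0\|^2\le70\omega G$ for every $t$. When $\omega=L$, this follows from Lemma 7(a).

For the squared loss, put

$$\hat u_i=\frac{u_i}{\sqrt{1+\|u_i\|^2}},\qquad\varrho_i(z)=\frac{e_i+\langle u_i,z\rangle}{\sqrt{1+\|u_i\|^2}},\qquad R_k=\varrho_{i_k}(z_{k-1}).$$

The update is the nonexpansive map $z\mapsto z-\varrho_i(z)\hat u_i$, and step $k$ gains $R_k^2/2$. For $t<N$, telescoping $\|z_t-z_k\|^2$ gives

$$\begin{aligned}\|z_t-z_0\|^2&\le2\sum_{k\le t}\langle z_k-z_{k-1},z_t-z_{k-1}\rangle\\&=2\sum_{k\le t}R_k\big(R_k-\varrho_{i_k}(z_t)\big)\le\sum_{k\le t}\big(3R_k^2+\varrho_{i_k}(z_t)^2\big).\end{aligned}$$

Exchange positions $k$ and $t+1$ in the order, and mark the resulting run with tildes. It has the same distribution as the original run. We have $\tilde R_{t+1}=\varrho_{i_k}(\tilde z_t)$, and nonexpansiveness gives $\|z_t-\tilde z_t\|\le|R_k|+|\tilde R_k|$. Since $\varrho_{i_k}$ is $1$-Lipschitz,

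$$\mathbb E\varrho_{i_k}(z_t)^2\le3\,\mathbb ER_{t+1}^2+6\,\mathbb ER_k^2 .$$

Hence $\mathbb E\|z_t-z_0\|^2\le18G+6t\pi_t$, in the notation of Lemma 7. At the times $t_j$ with $j<\nu$ we have $t_j\pi_{t_j}\le2G$, so this bound is at most $30G$. By (6), the bound at every time is at most $(\sqrt{30}+\sqrt8)^2G\le70G$.

(ii) We may assume that every $h_i(e_i+\xi_i)$ is finite. Inserting $\xi_i$ in (4) gives an affine lower bound on $\ell_i$ with slope $-\xi_iu_i$. Apply Lemma 7(b) with $\Gamma=70\omega$.

(iii) Let $z''$ minimize $\sum_{i\in S}\ell_i(\cdot)+\frac12\|\cdot-z'\|^2$, and let $M$ be the minimum value. Take $\xi_i=\xi_i(z'')$. Optimality gives $z''-z'=v$, so

$$M=\sum_{i\in S}\big[h_i(e_i)-h_i(e_i+\xi_i)\big]-\langle v,z'\rangle-\tfrac12\sum_{i\in S}\xi_i^2\|u_i\|^2-\tfrac12\|v\|^2 .$$

Apply (ii) at $z'$ to the vector $\theta\xi$, where $\theta=1/(130\omega)$. Convexity of $h_i$ gives $3p_S(z')\ge\theta M$. Summing (5) with reference point $z''$, we get

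$$\begin{aligned}\|z^+-z'\|^2-\|z-z'\|^2&=\|z^+-z''\|^2-\|z-z''\|^2+2\langle z^+-z,z''-z'\rangle\\&\le2M+\|z^+-z\|^2 .\end{aligned}$$

Take expectations, and use $M\le390\omega\,p_S(z')$ and (i). ∎

### 8.4 One Pass

From now on $N=m/q$, $z=\sum_ie_iu_i$, and $S$ is the union of $q$ uniformly random distinct blocks. We write $a\in S$ when $\mathcal B_a\subseteq S$.

A *decomposition* of $e$ assigns a vector $e^S\in\mathbb R^S$ to every possible buffer, so that $\mathbb E[e_i^S\mid i\in S]=e_i$ for all $i$, and $e_i^S=e_i$ whenever $\rho_i=0$. Define

$$z_S=\sum_{i\in S}e_i^Su_i,\qquad W=N\,\mathbb E\|z_S\|^2,\qquad V=N\,\mathbb E\sum_{i\in S,\ \rho_i>0}\frac{(e_i^S-e_i)^2}{\rho_i}.$$

**Lemma 9.** *If $e$ has a decomposition with $(1+\beta)V+\omega W\le R_0F(e)$, then the expected gain of one pass is at least*

$$\frac{F(e)}{C(R_0+\beta+\omega L)}.$$

*Proof.* Apply Lemma 7 to the sequence of buffers, with $f_S=p_S$ and with $g_t$ the total gain on the $t$-th buffer. Lemma 8(iii) verifies the hypothesis with $K=780\omega$. We may therefore take $\Gamma=4KL$.

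Let $s\in(0,1]$. Lemma 8(ii) with $\xi=-se^S$ is an affine lower bound on $p_S$ with slope $sz_S/3$. Since $N\,\mathbb Ez_S=z$, Lemma 7(b) shows that the expected gain $G$ of the pass satisfies

$$\begin{aligned}9G\ge{}&N\,\mathbb E\sum_{i\in S}\big[h_i(e_i)-h_i(e_i-se_i^S)\big]+s\|z\|^2\\&-Cs^2\big(\beta N\,\mathbb E\|e^S\|^2+\omega W+\omega L\|z\|^2\big).\end{aligned}$$

When $\rho_i>0$, apply the smoothness bound for $h_i$ around $(1-s)e_i$. Its linear term has conditional mean zero. When $\rho_i=0$, the argument of $h_i$ already equals $(1-s)e_i$. Since $h_i((1-s)e_i)\le(1-s)h_i(e_i)$, the first term above is at least $s\sum_ih_i(e_i)-s^2V/2$.

Also $N\,\mathbb E\|e^S\|^2\le\|e\|^2+V$, because $\rho_i\le1$. Thus, for an absolute constant $C'\ge1$,

$$9G\ge sF(e)-C's^2(R_0+\beta+\omega L)F(e).$$

Choose $1/s=2C'(R_0+\beta+\omega L)$. ∎

**Proof of Theorem 3.** Take $e_i^S=e_i$, so $V=0$. Put $v_a=\sum_{i\in\mathcal B_a}e_iu_i$. Then

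$$W=\sum_a\|v_a\|^2+\frac{q-1}{m-1}\Big(\|z\|^2-\sum_a\|v_a\|^2\Big)\le\beta\hat\sigma\|e\|^2+\|z\|^2 .$$

Lemma 9 applies to every pass with $R_0=2\omega(1+\beta\hat\sigma)$. ∎

### 8.5 Two Blocks

Put $\Lambda=16\log(2n^2/\delta)$ and $\tau=\beta\Lambda$.

**Lemma 10.** *Let $Y_1,\dots,Y_n\succeq0$ have rank at most one and norm at most $\beta$. Let $\bar Y=\frac1m\sum_iY_i$, and let $Y$ be the sum over a uniformly random set of $B$ indices. Each of the inequalities*

$$Y\preceq2(\bar Y+\tau I),\qquad\bar Y+\tau I\preceq2(Y+\tau I)$$

*fails with probability at most $\delta/(2n)$.*

*Proof.* If $B\le\Lambda$, then $Y\preceq\tau I$ and $\bar Y\preceq\tau I$, so both inequalities hold. Otherwise, restrict to the range of $\bar Y$, which has dimension at most $n$.

We use the matrix Chernoff bound for sampling without replacement [17, Theorem 2.2]. Consider a sampled sum of positive semidefinite matrices of dimension at most $n$ and norm at most $\theta$, and suppose the sum has mean $I$. Its smallest eigenvalue is at most $1/2$ with probability at most $n(2/e)^{1/(2\theta)}$. Its largest eigenvalue is at least $2$ with probability at most $n(e/4)^{1/\theta}$.

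Apply this to the matrices

$$(\bar Y+\tau I)^{-1/2}\big(Y_i+\tfrac\tau BI\big)(\bar Y+\tau I)^{-1/2}.$$

Their norms are at most $1/\Lambda+1/B\le2/\Lambda$. Both probabilities are then at most $ne^{-\Lambda/16}=\delta/(2n)$. ∎

**Proof of Theorem 2.** We first treat $r=\infty$.

*Step 1: every block dominates every other block.* Define

$$A_a^+=\sum_{i\in\mathcal B_a}u_iu_i^T,\qquad A_a^-=\sum_{i\in\mathcal B_a}\rho_iu_iu_i^T,$$

and let $\bar A^\pm$ be their averages over the blocks. Dividing (2) by $\lambda nm$ gives $\bar A^+\preceq Q(\bar A^-+\beta I)$. By Lemma 10 and a union bound, with probability at least $1-\delta$ all blocks $a,b$ satisfy

$$A_b^+\preceq2(\bar A^++\tau I)\preceq4Q(\bar A^-+\tau I)\preceq8Q(A_a^-+\tau I).$$

Fix such a layout, and write $|v|_a^2=v^T(A_a^-+\tau I)^{-1}v$. For every $e\in\mathbb R^n$, the block sums $v_b=\sum_{i\in\mathcal B_b}e_iu_i$ then satisfy

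$$|v_b|_a^2\le8Q\sum_{i\in\mathcal B_b}e_i^2.\tag{7}$$

*Step 2: each block cancels its partners.* For $a\in S$, put

$$\zeta_a^S=\frac{m-1}m\Big(\frac1{q-1}\sum_{b\in S,\ b\ne a}v_b-\frac1{m-1}\sum_{b\ne a}v_b\Big),\qquad\psi_a^S=(A_a^-+\tau I)^{-1}\zeta_a^S.$$

This construction is where we need $q\ge2$. Set

$$e_i^S=e_i-\rho_i\langle u_i,\psi_a^S\rangle\qquad(i\in\mathcal B_a).$$

Given $a\in S$, the other blocks of $S$ are a uniform sample without replacement. So $\zeta_a^S$ has conditional mean zero, and $(e^S)$ is a decomposition of $e$.

Since $\sum_bv_b=z$, we have $\sum_{a\in S}\zeta_a^S=\sum_{a\in S}v_a-z/N$. Also $A_a^-\psi_a^S=\zeta_a^S-\tau\psi_a^S$. The block sums therefore cancel:

$$z_S=\sum_{a\in S}\big(v_a-A_a^-\psi_a^S\big)=\frac zN+\tau\sum_{a\in S}\psi_a^S.\tag{8}$$

*Step 3: the cost of cancellation.* The variance of a sample mean without replacement is at most its variance with replacement. With (7), this gives

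$$\mathbb E\big[|\zeta_a^S|_a^2\ \big|\ a\in S\big]\le\frac{8Q\|e\|^2}{(q-1)(m-1)}.$$

Summing over the $m$ blocks,

$$Z:=N\,\mathbb E\sum_{a\in S}|\zeta_a^S|_a^2\le\frac{32Q\|e\|^2}q .$$

Now

$$|\zeta_a^S|_a^2=\sum_{i\in\mathcal B_a}\rho_i\langle u_i,\psi_a^S\rangle^2+\tau\|\psi_a^S\|^2 .$$

The first term gives $V\le Z$. The second, together with (8), gives

$$W\le2\|z\|^2+2q\tau Z\le2\|z\|^2+64Q\tau\|e\|^2 .$$

Thus Lemma 9 applies at every $e$ with $R_0=CQ(1+\beta+\omega+\omega\beta\Lambda)$. Every pass multiplies the expected error by at most $1-1/R$.

*Step 4: finite radius.* Let $\tilde\phi_i$ be the continuously differentiable function that equals $\phi_i$ on $I_i$ and has second derivative $c_i^+$ outside $I_i$. The modified problem has the same optimal solutions and optimal value. It is $Q$-regular at radius $\infty$.

SDCA never increases $\varepsilon$. By (1), every iterate of the original run has $x_i^Tw\in I_i$ for all $i$. An update of coordinate $i$ is characterized by the equation $\alpha_i=-\phi_i'(x_i^Tw)$ at the new iterate. Hence the original and modified runs coincide.

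After the first pass, each $-\alpha_i$ equals $\phi_i'(t)$ for some $t\in I_i$. Therefore

$$\phi_i^*(-\alpha_i)=-\alpha_it-\phi_i(t)=\tilde\phi_i^*(-\alpha_i).$$

The two errors agree from then on. Apply Steps 1–3 to the modified problem for the remaining $k-1$ passes. ∎

**Proof of Corollary 4.** Choose $r>0$ with $Q=1$, and a layout for which Theorem 2 holds. By Theorem 3, the first pass $k_0$ with $\varepsilon(\alpha^{(k_0)})\le\lambda r^2/2$ is almost surely finite. Condition on the run up to that pass. For every $\theta>1-1/R$, Theorem 2 shows that $\sum_k\theta^{-k}\varepsilon(\alpha^{(k_0+k)})$ has finite expectation. Its terms therefore tend to zero almost surely. ∎

### 8.6 Proof of Theorem 6

For the squared loss, $u_i=\sqrt\beta\,x_i$ and $F(e)=\frac12e^THe$, where $H=I+\beta XX^T$. Let $e^+$ be the result of one pass from $e$, and put $\Phi(e)=\mathbb E\,e^TH(e-e^+)$.

**Lemma 11.** *If $e\ne0$ and $\Phi(e)\le\eta\,e^THe$, then Algorithm 1 is $\eta$-slow. Moreover, suppose each possible buffer $S$ has a vector $\psi_S$ with $(He)_i=\langle u_i,\psi_S\rangle$ for all $i\in S$. Then*

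$$\Phi(e)\le70N\,\mathbb E\|\psi_S\|^2 .$$

*Proof.* Each update is an orthogonal projection in the inner product defined by $H$. Reversing the order of a pass preserves its distribution. The mean pass operator $T$ is therefore self-adjoint in this inner product. Its Rayleigh quotient at $e$ is at least $1-\eta$, so it has an $H$-unit eigenvector $\bar e$ with eigenvalue at least $1-\eta$.

By independence of the passes and Jensen's inequality,

$$\mathbb EF(e^{(k)})\ge F(T^ke^{(0)})\ge\tfrac12(1-\eta)_+^{2k}\big(\bar e^THe^{(0)}\big)^2 .$$

The start $\alpha^{(0)}=0$ corresponds to $e^{(0)}=-H^{-1}y/\sqrt\gamma$. The last factor is nonzero for $y$ outside a hyperplane, and $y=H\bar e$ gives $c(y)=1$.

For the second claim, let $S_t$ be the $t$-th buffer and $\Delta_t$ the change in $z$ while it is processed. Then $\Phi(e)=-\mathbb E\sum_t\langle\psi_{S_t},\Delta_t\rangle$. Lemma 8(i) and convexity of $F$ give

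$$\mathbb E\sum_t\|\Delta_t\|^2\le70\big(F(e)-\mathbb EF(e^+)\big)\le70\,\Phi(e).$$

Cauchy–Schwarz completes the proof. ∎

**Part (a).** The diagonal entries of the positive semidefinite matrix $I-H^{-1}$ are the ridge leverage scores. Since $(H^{-1})_{ii}\ge1/H_{ii}$, they are at most $\beta/(1+\beta)$. This is at most $1/4$ when $\kappa\le n/3$.

Let $\psi$ be a unit top eigenvector of $X^TX$, and put $t_i=\langle u_i,\psi\rangle$. Then $\|t\|^2=\beta m\sigma$. Let $f_i=t_i$ on the first $m/2$ blocks and $f_i=-t_i$ on the others. Take $e=H^{-1}f$. Lemma 11 applies with $\psi_S=\pm\psi$ and gives $\Phi(e)\le70m$. It remains to bound $e^THe=f^TH^{-1}f$ from below.

Generate the layout by a uniform permutation. Pair position $j$ with position $j+n/2$, and condition on the unordered pairs. Then $f=\sum_js_jf^j$, where the $s_j$ are independent uniform signs. The vectors $f^j$ are fixed, are supported on the disjoint pairs, and satisfy $\|f^j\|^2\le2\beta$.

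Every $2\times2$ principal submatrix of $I-H^{-1}$ has trace, and hence norm, at most $1/2$. So the conditional mean of $f^TH^{-1}f$ is at least $\|t\|^2/2$. Its conditional variance is

$$2\sum_{j\ne l}\langle f^l,H^{-1}f^j\rangle^2\le4\beta\sum_j\|H^{-1}f^j\|^2\le4\beta\|t\|^2 .$$

By Chebyshev's inequality, $e^THe\ge\beta m\sigma/4$ with probability at least $1-64/(m\sigma)$. This gives $\eta=280/(\beta\sigma)$.

**Part (b).** Let $x^1,\dots,x^m$ be the unit vertices of a centered regular simplex. They sum to zero and have pairwise inner products $-1/(m-1)$. Fill block $a$ with copies of $x^a$, and take $e=\mathbf 1$. Then $He=\mathbf 1$ and $e^THe=n$.

Put $\theta=(m-q)/(m-1)\ge1/2$ and

$$\psi_S=\frac1{\theta\sqrt\beta}\sum_{a\in S}x^a .$$

Then $\langle u_i,\psi_S\rangle=1$ for $i\in S$, and $\|\psi_S\|^2=q/(\theta\beta)\le2q/\beta$. Lemma 11 gives $\Phi(e)\le140m/\beta$, so $\eta=140/(\beta B)$.

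**Part (c).** Divide the examples into groups of size $2m$. Give all members of a group the same unit feature vector, and make the vectors of different groups orthogonal. Call a group *split* if $m$ of its members lie in $\mathcal B_1$ and the other $m$ lie in $\mathcal B_2$.

Reveal the positions of the members of the first $B/(4m)$ groups, one example at a time. At most $B/2$ examples are revealed, so each lands in a prescribed block with conditional probability at least $1/(2m)$. Each of these groups is therefore split with conditional probability at least $(2m)^{-2m}=n^{-1/2}$. The probability that none is split is at most $\exp(-\sqrt n/(4m^2))\le1/n$.

Take a split group, with common vector $u_i=u$. Set $e_i=1$ on its members in $\mathcal B_1$, $e_i=-1$ on its members in $\mathcal B_2$, and $e_i=0$ elsewhere. Then $z=0$, $He=e$ and $e^THe=2m$. Coordinates outside the group never move.

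Write $\chi=\langle u,z\rangle$ for the current state $z$. Updating a member of the group gives

$$\xi_i=-\frac{e_i+\chi}{1+\beta},\qquad\chi^+=\chi+\beta\xi_i=\frac{\chi-\beta e_i}{1+\beta}.$$

Thus $|\chi|\le1$ throughout the pass, and $|\xi_i|\le2/\beta$.

If $\mathcal B_1$ and $\mathcal B_2$ are in different buffers, the steps within each block telescope to at most $2/\beta$ in absolute value. The two blocks share a buffer with probability $1/(m-1)$, and in that case $\sum_i|\xi_i|\le4m/\beta$. Therefore

$$\Phi(e)=-\mathbb E\sum_ie_i\xi_i\le\frac4\beta+\frac{4m}{(m-1)\beta}\le\frac{12}\beta .$$

Lemma 11 gives $\eta=6/(\beta m)$. Finally, $\log n=4m\log(2m)$ and $\log\log n\ge\log(2m)$, so $m\ge\log n/(4\log\log n)$. ∎
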